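# A Sharp Dini Condition on the Errors in Popov's Inertial Subgradient Extragradient Method for a Class of Strongly Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wairojjana, ur Rehman, Pakkaranang and Khanpanuk proved strong convergence of a relaxed inertial Popov method for solvable, strongly pseudomonotone, Lipschitz-type equilibrium problems. They use exact data, non-increasing, vanishing and non-summable step sizes $\lambda_n$, and an inertial bound below $\sqrt5-2$. We allow any inertial bound below $1$ and add linear errors $e_n$ to the bifunction. The errors need not be small, bounded or random. Suppose that the block sums $\sum\lambda_ke_k$ satisfy the Kushner–Clark condition and are $O(\omega(\sum\lambda_k))$ for a modulus $\omega$. We prove that the method converges strongly for all such errors, on all problems of the above kind that satisfy a one-sided growth condition, if and only if $\int_0^1\omega(h)h^{-3/2}\,dh<\infty$. The growth condition holds for monotone bifunctions, for Lipschitz variational inequalities and for compact feasible sets, and it is not needed when $e_n\to0$. If the integral diverges, the iterates can be unbounded even for the identity operator on a suitable infinite-dimensional convex set. An application to stochastic variational inequalities is given.

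**Keywords.** Popov's method; Strongly pseudomonotone bifunction; Inertia; Oscillating errors; Dini condition

**MSC.** 65K15; 47J25; 90C33; 62L20

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and $f:\mathbb H\times\mathbb H\to\mathbb R$ satisfies $f(x,x)=0$ for $x\in C$. The bifunction $f$ is called

(i) *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *strongly pseudomonotone* on $C$, with constant $\gamma>0$, if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2,\qquad\forall\,x,y\in C;$$

(iii) *of Lipschitz type* on $\mathbb H$, with constants $c_1,c_2>0$, if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad\forall\,x,y,z\in\mathbb H.$$

We consider the *equilibrium problem* [5]:
$$\text{Find }p^*\in C\text{ such that }f(p^*,y)\ge0,\qquad\forall\,y\in C.\tag{EP}$$
It covers variational inequalities, convex minimization and Nash games.

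Popov's method [21] uses one new evaluation of the data per iteration. Malitsky and Semenov [17] combined it with the half-space step of Censor, Gibali and Reich [6]. Under (ii) and (iii), Hieu [8] analysed a Popov-type scheme with vanishing, non-summable step sizes, which requires no knowledge of $\gamma,c_1,c_2$. Wairojjana et al. [23, Theorem 3.2] added the half-space step, relaxation, and inertia with a bound $\vartheta<\sqrt5-2$.

For a one-step method, Hieu [9] reached $\vartheta<1/3$ under a stronger form of (iii). Linear rates with adaptive step sizes appear in [10, 22]. For strongly convex minimization, Li and Wang [16] treat every momentum parameter in $(0,1)$. The results just quoted concern exact data.

An important reason for using vanishing step sizes is that they can average out errors $e_n$ that do not tend to zero. The classical requirement is the condition of Kushner and Clark [14]:
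$$\lim_{m\to\infty}\ \sup\Big\{\Big\|\sum_{k=m}^n\lambda_ke_k\Big\|:\ n\ge m,\ \sum_{k=m}^n\lambda_k\le1\Big\}=0.\tag{KC}$$
For unconstrained stochastic approximation in a Hilbert space, it is necessary and sufficient under suitable assumptions [13, 24]. For random errors, Kannan and Shanbhag [12] studied pseudomonotone variational inequalities with square-integrable noise. Nguyen et al. [19] recently proved almost sure convergence of stochastic approximation when the noise has a moment of order $r>1$ and $\sum\lambda_n^r<\infty$.

We shall see that (KC) is not sufficient for the method of [23] on general convex sets, and we determine how much additional cancellation is needed. A *modulus* is a non-decreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(h)/h$ is non-increasing. Consider errors for which, with some $A>0$,
$$\Big\|\sum_{k=m}^n\lambda_ke_k\Big\|\le A\,\omega\Big(\sum_{k=m}^n\lambda_k\Big)\qquad\text{whenever }m\le n\text{ and }\sum_{k=m}^n\lambda_k\le1.\tag{M}$$
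We keep the hypotheses of [23], except that $\vartheta<\sqrt5-2$ is relaxed to $\vartheta<1$, and prove the following.

1. The method converges strongly whenever $e_n\to0$. With exact data, the distance to $p^*$ is $O(\exp(-c\sum_{k<n}\lambda_k))$ for some $c>0$. This contains [23, Theorem 3.2].

2. Under the additional growth condition (C4) of Section 3, it converges strongly for all errors satisfying (KC) and (M), provided that
$$\int_0^1\frac{\omega(h)}{h^{3/2}}\,dh<\infty.\tag{D}$$

3. If (D) fails, then for every admissible choice of parameters some errors satisfying (KC) and (M) make the iterates unbounded. The example is infinite-dimensional and satisfies all our assumptions on $f$, including (C4).

Statements 2 and 3 form the main result. For example, $\omega(h)=h^\alpha$ with $0\le\alpha\le1$ is admissible exactly when $\alpha>1/2$. A modulus that behaves like $\sqrt h\,(\log(1/h))^{-s}$ near zero is admissible exactly when $s>1$. We know of no earlier criterion of this kind, even for projection methods without inertia.

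The closest idea comes from continuous time. Bechtold and Wichmann [3] study locally monotone evolution equations driven by paths of Hölder exponent above $1/2$. They close the energy estimate with a bound in the Besov space $B^{1/2}_{2,\infty}$ and Young integration [25]. Lemma 3.5 adapts this idea. Their monotonicity and boundedness assumptions are not available here, and we also treat the critical scale and prove a converse.

Section 2 introduces a norm for the errors. Section 3 contains the algorithm and the main theorems. Section 4 treats variational inequalities with random errors, and Section 5 illustrates the result on the Nash–Cournot model.

## 2. Preliminaries

We write $N_S$ for the normal cone of a convex set $S$, $P_S$ for the metric projection, and $\partial g$ for the subdifferential. The first lemma is the usual optimality condition combined with the subgradient inequality.

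**Lemma 2.1** ([2]). *Let $g:\mathbb H\to\mathbb R$ be convex and subdifferentiable, let $S$ be nonempty, closed and convex, and let $z$ minimize $\lambda g+\frac12\|w-\cdot\|^2$ over $S$, where $\lambda>0$. Then $w-\lambda v-z\in N_S(z)$ for some $v\in\partial g(z)$. For any such $v$,*
$$\langle w-z,u-z\rangle\le\lambda\big(g(u)-g(z)\big)$$
*whenever $\langle w-\lambda v-z,u-z\rangle\le0$, and in particular for all $u\in S$.*

Given positive step sizes with $\sum\lambda_n=\infty$, put $t_0=0$ and $t_{n+1}=t_n+\lambda_n$. We call $[t_n,t_{n+1})$ the $n$th *step*, and identify a sequence $\{a_n\}$ with the function $a$ equal to $a_n$ on the $n$th step. A *window* is an interval $J=[t_m,t_N)$ with $1/2\le|J|\le1$, and $n\in J$ means $m\le n<N$. Define
$$\operatorname{osc}_J(a;h)=\sup\Big\{\Big\|\int_t^{t'}a\Big\|:[t,t')\subset J,\ t'-t\le h\Big\},\qquad[a]_J=\sum_{k\ge0}2^{k/2}\operatorname{osc}_J(a;2^{-k}).$$
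We measure errors by
$$\|e\|_J=\inf\Big\{[a]_J+\int_J\|b\|:\ e_n=a_n+b_n\text{ for }n\in J\Big\}.$$

**Lemma 2.2.** *Let $J$ be a window.*

(i) $\sum_{n\in J}\lambda_n^2\|e_n\|^2\le2\|e\|_J^2$.

(ii) *If $\{\rho_n\}_{n\in J}$ is monotone with values in $[0,\bar\rho]$, then $\|\rho e\|_J\le\bar\rho\|e\|_J$.*

(iii) *If $e$ satisfies* (KC) *and* (M)*, and $\omega$ satisfies* (D)*, then $\|e\|_J\to0$ as the left end of $J$ tends to infinity. This applies to every bounded sequence satisfying* (KC).

*Proof.* (i) If $2^{-k-1}<\lambda_n\le2^{-k}$, then $\lambda_n\|a_n\|\le2^{-k/2}[a]_J\le\sqrt{2\lambda_n}\,[a]_J$. Hence $(\sum_{n\in J}\lambda_n^2\|e_n\|^2)^{1/2}\le\sqrt2\,[a]_J+\int_J\|b\|$ for every splitting $e=a+b$.

(ii) Write $\rho(t)=\int_0^{\bar\rho}\mathbf 1_{\{\rho(t)>c\}}\,dc$. Each set $\{t\in J:\rho(t)>c\}$ is an interval, so $\operatorname{osc}_J(\rho a;h)\le\bar\rho\operatorname{osc}_J(a;h)$. The bound for $\rho b$ is clear.

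(iii) An interval consists of a run of whole steps and at most two parts of steps. A part of the $n$th step of length $h'$ contributes at most $Ah'\omega(\lambda_n)/\lambda_n\le A\omega(h')$. Thus $\operatorname{osc}_J(e;h)\le3A\omega(h)$. In the same way, (KC) gives $\operatorname{osc}_J(e;1)\to0$. Since (D) is equivalent to $\sum_k2^{k/2}\omega(2^{-k})<\infty$, dominated convergence gives $[e]_J\to0$. A bounded sequence satisfies (M) with $\omega(h)=h$. □

The next lemma is a dyadic estimate of Young type. Let $\mathcal D_k$ be the partition of a window $J$ into $2^k$ equal half-open intervals. For a sequence $y$, let $\bar y_I$ be its mean over $I$, and put
$$\sigma_I^2=\frac1{|I|}\int_I\|y-\bar y_I\|^2=\frac1{|I|^2}\iint_{t<t',\ t,t'\in I}\|y(t')-y(t)\|^2\,dt\,dt',\qquad\Omega=\sup_k\sum_{I\in\mathcal D_k}\sigma_I^2.$$
The number $\Omega$ is finite, because $y$ has only finitely many jumps in $J$.

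**Lemma 2.3.** *Let $X_I=\sup_{[t,t')\subset I}\big|\int_t^{t'}\langle a,y-\bar y_I\rangle\big|$. For every $k\ge0$,*
$$\sum_{I\in\mathcal D_k}\big(X_I+\sigma_I\operatorname{osc}_J(a;2^{-k})\big)\le3[a]_J\sqrt\Omega.$$

*Proof.* Let $y^{(j)}$ equal $\bar y_{I'}$ on each $I'\in\mathcal D_j$. Then $y^{(j)}\to y$ in $L^2(J;\mathbb H)$. On the two halves of $I'$, the function $y^{(j+1)}-y^{(j)}$ takes opposite constant values, of norm at most $\sigma_{I'}$. Therefore, for $I\in\mathcal D_k$,
$$X_I\le2\sum_{j\ge k}\operatorname{osc}_J(a;2^{-j})\sum_{I'\in\mathcal D_j,\ I'\subset I}\sigma_{I'}.$$
Now sum over $I$ and use $\sum_{I'\in\mathcal D_j}\sigma_{I'}\le2^{j/2}\sqrt\Omega$. □

## 3. Main Results

**Assumption 1.** The following conditions are in force throughout this section.

(C1) $f(x,x)=0$ on $C$, $f$ is strongly pseudomonotone on $C$ with constant $\gamma$, and (EP) has a solution $p^*$.

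(C2) $f$ is of Lipschitz type on $\mathbb H$ with constants $c_1,c_2$.

(C3) For every $x\in\mathbb H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$.

By (C1),
$$G(y):=-f(y,p^*)\ge\gamma\|y-p^*\|^2,\qquad\forall\,y\in C,\tag{1}$$
so the solution is unique. The following condition is used only where it is mentioned.

(C4) There are $\kappa,\kappa_0\ge0$ such that $f(p^*,y)\le\kappa G(y)+\kappa_0^2$ for all $y\in C$.

Condition (C4) holds with $\kappa=1+c/\gamma$ and $\kappa_0=0$ if $f(x,y)+f(y,x)\le c\|x-y\|^2$ on $C$ for some $c\ge0$. This is the undermonotonicity of [11], and it covers monotone bifunctions and Lipschitz variational inequalities. Condition (C4) also holds if $f(p^*,\cdot)$ grows at most quadratically on $C$. In particular it holds for compact $C$, since (C3) makes $f(p^*,\cdot)$ continuous.

**Algorithm 1** (Inertial Popov subgradient extragradient method with errors).

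*Initialization.* Choose $x_0,x_1,y_0\in\mathbb H$ and parameters such that:

- $\{\lambda_n\}$ is positive and non-increasing, $\lambda_n\to0$ and $\sum\lambda_n=\infty$;
- $\{\vartheta_n\}$ is non-decreasing and $0\le\vartheta_n\le\vartheta<1$;
- $\{\beta_n\}$ is non-increasing and $0<\beta\le\beta_n\le1$.

Once $y_n$ is known, the method receives the perturbed function
$$f_n(y)=f(y_n,y)+\langle e_n,y-y_n\rangle.$$
The error $e_n\in\mathbb H$ may depend on the past in any way. For $n\ge1$, perform the following steps.

*Step 1.* Put $w_n=x_n+\vartheta_n(x_n-x_{n-1})$ and
$$y_n=\arg\min_{y\in C}\Big\{\lambda_nf_{n-1}(y)+\tfrac12\|w_n-y\|^2\Big\}.$$

*Step 2.* Take $v_{n-1}\in\partial f_{n-1}(y_n)$ with $w_n-\lambda_nv_{n-1}-y_n\in N_C(y_n)$, and put
$$H_n=\{z:\langle w_n-\lambda_nv_{n-1}-y_n,z-y_n\rangle\le0\},\qquad z_n=\arg\min_{y\in H_n}\Big\{\lambda_nf_n(y)+\tfrac12\|w_n-y\|^2\Big\}.$$

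*Step 3.* Put $x_{n+1}=(1-\beta_n)w_n+\beta_nz_n$.

For $e_n\equiv0$ this is the iteration of [23], with $x_1$ now arbitrary. We have made explicit two requirements used in the proof there: the step sizes are non-increasing, and $v_{n-1}$ is chosen so that $C\subset H_n$.

We use the notation
$$d_n=x_n-x_{n-1},\quad r_n=w_n-z_n,\quad s_n=z_n-y_n,\quad\delta_n=\|y_n-y_{n-1}\|,\quad\varepsilon_n=\lambda_n\|e_n\|.$$
Following Attouch and Cabot [1], let $\pi_n=1+\vartheta_n+\vartheta_n\vartheta_{n+1}+\cdots$. This sequence is non-decreasing and satisfies $\pi_n=1+\vartheta_n\pi_{n+1}$. Put $\xi_n=x_n+(\pi_n-1)d_n$ and $\tau_n=\beta_n\pi_{n+1}$. Since $d_{n+1}=\vartheta_nd_n-\beta_nr_n$,
$$\xi_{n+1}=\xi_n-\tau_nr_n,\qquad\beta\le\tau_n\le(1-\vartheta)^{-1}.\tag{2}$$
Moreover, $\tau_n$ converges to some $\tau>0$.

Up to the end of the proof of Theorem 3.6, $K$ denotes a positive constant that may change from line to line. It depends only on $\vartheta,\beta,\gamma,c_1,c_2$, and on $\kappa$ when (C4) is used. The phrase "for large $n$" refers to a threshold that does not depend on the errors or the starting points.

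**Lemma 3.1.** *For large $n$ and all $u\in C$,*
$$\langle r_n,u-y_n\rangle+\tfrac12\|s_n\|^2\le\lambda_nf_n(u)+c_1\lambda_n\delta_n^2+2(\varepsilon_n^2+\varepsilon_{n-1}^2),\tag{3}$$
$$\langle r_n+s_n,y_n-y_{n-1}\rangle\ge\lambda_nf(y_{n-1},y_n)-\varepsilon_{n-1}\delta_n.\tag{4}$$

*Proof.* Since $w_n-y_n=r_n+s_n$, Lemma 2.1 gives
$$\langle r_n+s_n,z-y_n\rangle\le\lambda_n\big(f_{n-1}(z)-f_{n-1}(y_n)\big),\qquad\forall\,z\in H_n.$$
The choice $z=y_{n-1}$ proves (4), because $\lambda_n\le\lambda_{n-1}$. The choice $z=z_n$, together with (C2), gives
$$\langle r_n+s_n,s_n\rangle\le\lambda_n\big(f_n(z_n)+c_1\delta_n^2+c_2\|s_n\|^2\big)+(\varepsilon_n+\varepsilon_{n-1})\|s_n\|.$$
Lemma 2.1 also gives $\langle r_n,u-z_n\rangle\le\lambda_n(f_n(u)-f_n(z_n))$. Add the last two inequalities. Then (3) follows from $c_2\lambda_n\le1/4$ and
$$(\varepsilon_n+\varepsilon_{n-1})\|s_n\|\le\tfrac14\|s_n\|^2+2(\varepsilon_n^2+\varepsilon_{n-1}^2).\qquad\square$$

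**Lemma 3.2.** *Put $E_n=\|d_{n+1}\|^2+\beta_n\|r_n\|^2$. There are $\rho\in(0,1)$ and $\alpha_1,\dots,\alpha_4>0$, depending only on $\vartheta,\beta$, such that*
$$Q_n=\alpha_1E_n+\alpha_2\delta_n^2+\alpha_3\|s_n\|^2+\alpha_4\varepsilon_n^2$$
*satisfies, for large $n$ and all $u\in C$,*
$$Q_n\le\rho Q_{n-1}-2\beta_n\lambda_nf(y_{n-1},y_n)+K\varepsilon_n^2,\tag{5}$$
$$\operatorname{diam}\{x_n,x_{n+1},w_n,y_n,z_n,\xi_n,\xi_{n+1}\}\le K\sqrt{Q_n},\tag{6}$$
$$\|\xi_{n+1}-u\|^2\le\|\xi_n-u\|^2+2\tau_n\lambda_nf_n(u)+K(Q_n+Q_{n-1}).\tag{7}$$

*Proof.* The definitions give
$$z_n-z_{n-1}=\vartheta_nd_n-r_n+(1-\beta_{n-1})r_{n-1}.\tag{8}$$
Expand $\|d_{n+1}\|^2=\|\vartheta_nd_n-\beta_nr_n\|^2$ and use (8) in the cross term:
$$\|d_{n+1}\|^2=\vartheta_n^2\|d_n\|^2-\beta_n(2-\beta_n)\|r_n\|^2+2\beta_n(1-\beta_{n-1})\langle r_n,r_{n-1}\rangle-2\beta_n\langle r_n,z_n-z_{n-1}\rangle.$$
Since $2\langle r_n,r_{n-1}\rangle\le\|r_n\|^2+\|r_{n-1}\|^2$ and $\beta_n\le\beta_{n-1}$, it follows that
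$$E_n\le\rho_0E_{n-1}-2\beta_n\langle r_n,z_n-z_{n-1}\rangle,\qquad\rho_0=\max\{\vartheta^2,1-\beta\}<1.$$
By (4),
$$\langle r_n,z_n-z_{n-1}\rangle\ge\lambda_nf(y_{n-1},y_n)-(\varepsilon_{n-1}+\|s_n\|)\delta_n-\|r_n\|(\|s_n\|+\|s_{n-1}\|).$$
Put $Z_n=\varepsilon_{n-1}^2+\|s_n\|^2+\|s_{n-1}\|^2$. For each $\alpha_2>0$ there is therefore a constant $A_0=A_0(\alpha_2,\beta)$ such that
$$E_n\le\rho_0E_{n-1}-2\beta_n\lambda_nf(y_{n-1},y_n)+\alpha_2(E_n+\delta_n^2)+A_0Z_n.\tag{9}$$
From (8), and from (3) with $u=y_n$, we also have
$$\delta_n^2\le K_0(E_n+E_{n-1}+Z_n),\qquad\|s_n\|^2\le2c_1\lambda_n\delta_n^2+4(\varepsilon_n^2+\varepsilon_{n-1}^2),\tag{10}$$
where $K_0=5/\beta$.

Choose $\alpha_2$ so small that $\alpha_1:=1-\alpha_2(1+3K_0)$ exceeds $\rho_1:=\rho_0+3\alpha_2K_0$, and put $A_1=A_0+3\alpha_2K_0$. Add to (9) the two inequalities in (10), multiplied by $3\alpha_2$ and $3A_1$ respectively. Once $6A_1c_1\lambda_n\le\alpha_2$, the result is
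$$\alpha_1E_n+\alpha_2\delta_n^2+2A_1\|s_n\|^2\le\rho_1E_{n-1}+A_1\|s_{n-1}\|^2+13A_1\varepsilon_{n-1}^2+12A_1\varepsilon_n^2-2\beta_n\lambda_nf(y_{n-1},y_n).$$
This proves (5) with $\alpha_3=2A_1$, $\alpha_4=26A_1$ and $\rho=\max\{1/2,\rho_1/\alpha_1\}$.

The difference of any two points in (6) is a combination of $d_{n+1},r_n,s_n$ with bounded coefficients, which proves (6). Finally, (2) gives
$$\|\xi_{n+1}-u\|^2=\|\xi_n-u\|^2+2\tau_n\langle r_n,u-y_n\rangle+2\tau_n\langle r_n,y_n-\xi_n\rangle+\tau_n^2\|r_n\|^2,$$
and (7) follows from (3) and (6). □

To handle the term $-f(y_{n-1},y_n)$ in (5), we show that the regularized gap function of Fukushima [7] and Mastroeni [18] is an approximate potential for $f$.

**Lemma 3.3.** *For each $\epsilon>0$ there are a function $\Phi$ on $C$ and a constant $K_\epsilon$, depending only on $\epsilon,\gamma,c_1,c_2$, such that $0\le\Phi\le(1+2c_2/\gamma)G$ and*
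$$-f(x,y)\le\Phi(x)-\Phi(y)+\epsilon G(y)+K_\epsilon\|x-y\|^2,\qquad\forall\,x,y\in C.$$

*Proof.* For $\Lambda\ge c_1+2c_2$, put
$$\Phi(y)=\sup_{u\in C}\{-f(y,u)-\Lambda\|u-y\|^2\}\ge0.$$
Apply (C2) to $(y,u,p^*)$ and use $f(u,p^*)\le0$. This gives
$$-f(y,u)\le G(y)+(c_1+2c_2)\|u-y\|^2+2c_2\|y-p^*\|^2,$$
and the upper bound for $\Phi$ follows from (1).

Next apply (C2) to $(x,y,u)$, and use
$$-f(x,u)\le\Phi(x)+\Lambda\|u-x\|^2\le\Phi(x)+(\Lambda+c_2)\|u-y\|^2+(\Lambda+\Lambda^2/c_2)\|x-y\|^2.$$
With $K_\epsilon=c_1+\Lambda+\Lambda^2/c_2$, we obtain
$$-f(x,y)\le\Phi(x)+f(y,u)+(\Lambda+2c_2)\|u-y\|^2+K_\epsilon\|x-y\|^2,\qquad\forall\,u\in C.$$
Replace $u$ by $y+\theta(u-y)$, where $\theta=\Lambda/(\Lambda+2c_2)$. By convexity, the two middle terms then add up to at most $\theta(f(y,u)+\Lambda\|u-y\|^2)$. The infimum of this expression over $u$ is $-\theta\Phi(y)$. It remains to take $\Lambda$ so large that $(1-\theta)(1+2c_2/\gamma)\le\epsilon$. □

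Put
$$D_n=Q_n+Q_{n-1}+\lambda_nG(y_n),\qquad\Delta_n=\|x_n-p^*\|^2+\|y_n-p^*\|^2+\|w_n-p^*\|^2.$$

**Lemma 3.4.** *There are numbers $V_n\ge0$ such that, for large $n$,*
$$V_{n+1}+\beta D_n\le V_n-2\tau_n\lambda_n\langle e_n,y_n-p^*\rangle+K\varepsilon_n^2,\tag{11}$$
$$\Delta_n\le KV_{n+1},\qquad\lambda_nV_{n+1}\le KD_n.\tag{12}$$

*Proof.* Let $K_1$ be the constant in (7). Put $\mu=(1-\rho)/3$ and $M=(K_1+1)/\mu$. Apply Lemma 3.3 with $\epsilon=\beta/(2M)$, and define
$$W_n=(1-2\mu)Q_n+2\beta_n\lambda_n\Phi(y_n),\qquad V_n=\|\xi_n-p^*\|^2+MW_{n-1}.$$
For large $n$ we have $2K_\epsilon\lambda_n\delta_n^2\le\mu Q_n$. Since $\beta_n\lambda_n$ is non-increasing and $\Phi\ge0$, inequality (5) yields
$$W_n+\mu(Q_n+Q_{n-1})\le W_{n-1}+2\epsilon\lambda_nG(y_n)+K\varepsilon_n^2.$$
Multiply by $M$ and add (7) with $u=p^*$. Since $f_n(p^*)=-G(y_n)-\langle e_n,y_n-p^*\rangle$ and $\tau_n\ge\beta$, this gives (11).

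The first inequality in (12) follows from (6). If $\lambda_n\le1$, then (1), (6) and the bound for $\Phi$ give $V_{n+1}\le K(G(y_n)+Q_n)$, which implies the second. □

Fix $n_0\ge2$ such that $\lambda_{n_0}\le1/2$ and the preceding estimates hold for $n\ge n_0$. The next lemma bounds the error term in (11). We apply (7) with an earlier iterate in place of $p^*$, and so control the oscillation of $y$ at all scales.

**Lemma 3.5.** *Assume* (C4)*. Let $J=[t_m,t_N)$ be a window with $m\ge n_0$, and put*
$$\eta=\|e\|_J,\qquad D=\sum_{n\in J}D_n,\qquad R=\max_{n\in J}\|y_n-p^*\|.$$
*Then, for $m\le i\le l\le N$,*
$$\Big|\sum_{n=i}^{l-1}\tau_n\lambda_n\langle e_n,y_n-p^*\rangle\Big|\le K\eta\big(\sqrt D+R+\eta+\kappa_0\big).\tag{13}$$

*Proof.* If $\eta=0$, the errors vanish on $J$ by Lemma 2.2(i). Otherwise, two applications of Lemma 2.2(ii) give a splitting $\tau_ne_n=a_n+b_n$ with $[a]_J+\int_J\|b\|\le K\eta$. We use the notation of Lemma 2.3.

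Fix $I\in\mathcal D_k$ with $\sigma_I>0$, and let $\mathcal N(I)$ be the set of indices of the steps that meet $I$. Let $t<t'$ be points of $I$ lying in steps $j<j'$. Sum (7) with $u=y_j$ over $j<n<j'$, and apply (6) to $\xi_{j+1}-y_j$ and $\xi_{j'}-y_{j'}$. This gives
$$\|y(t')-y(t)\|^2\le K\sum_{n\in\mathcal N(I)}Q_n+4\sum_{j<n<j'}\tau_n\lambda_nf(y_n,y_j)-4\int_{t_{j+1}}^{t_{j'}}\langle a+b,y-y_j\rangle.\tag{14}$$

By (C2) applied to $(y_n,p^*,y_j)$, together with (1) and (C4),
$$f(y_n,y_j)\le K\big(G(y_n)+G(y_j)\big)+\kappa_0^2.$$
Since $[t_{j+1},t_{j'})\subset I$, the second sum in (14) is at most
$$K\Big(\int_IG(y)+|I|\,G(y(t))+|I|\kappa_0^2\Big).$$
The absolute value of the integral in (14) is at most
$$X_I+\operatorname{osc}_J(a;2^{-k})\,\|y(t)-\bar y_I\|+2R\int_I\|b\|.$$
These bounds are nonnegative, so the resulting estimate also holds when $t,t'$ lie in the same step. Integrating over $t<t'$ gives
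$$\sigma_I^2\le K\Big(\sum_{n\in\mathcal N(I)}Q_n+\int_IG(y)+|I|\kappa_0^2+X_I+\sigma_I\operatorname{osc}_J(a;2^{-k})+R\int_I\|b\|\Big).$$

An interval with $\sigma_I>0$ is not contained in any step, and a step meets at most two intervals of $\mathcal D_k$ that it does not contain. Hence each $Q_n$ occurs at most twice when we sum over these intervals. Lemma 2.3 now gives
$$\Omega\le K\big(D+\kappa_0^2+\eta\sqrt\Omega+\eta R\big).$$
Since $\Omega$ is finite, $\sqrt\Omega\le K(\sqrt D+R+\eta+\kappa_0)$.

The sum in (13) equals $\int_{t_i}^{t_l}\langle a+b,y-p^*\rangle$. Its absolute value is at most $X_J+R\operatorname{osc}_J(a;1)+R\int_J\|b\|$. Lemma 2.3 with $k=0$ completes the proof. □

Since $\lambda_n\le1/2$ for $n\ge n_0$, we can divide $[t_{n_0},\infty)$ into consecutive windows $J_0,J_1,\dots$. We fix such a division.

**Theorem 3.6.** *Assume* (C1)–(C4)*, and put $\eta_j=\|e\|_{J_j}$. There are $K>0$ and $q\in(0,1)$, depending only on $\vartheta,\beta,\gamma,c_1,c_2,\kappa$, such that Algorithm 1 satisfies*
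$$\Delta_n\le K\Big(q^jV_{n_0}+\sum_{i=0}^jq^{j-i}\,\eta_i(\eta_i+\kappa_0)\Big),\qquad\forall\,n\in J_j.\tag{15}$$
*Under* (C1)–(C3) *alone,* (15) *holds with $\eta_j=\sum_{n\in J_j}\lambda_n\|e_n\|$ and $\kappa_0=0$. In either case, $\eta_j\to0$ implies that $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge strongly to $p^*$.*

*Proof.* In the second case (13) is immediate, since its left side is at most $K\eta R$. The bound $\sum_{n\in J}\varepsilon_n^2\le2\eta^2$ of Lemma 2.2(i) also holds in that case. We may therefore treat both cases together.

Consider one window $[t_m,t_N)$. Put $\bar V=\max_{m\le n\le N}V_n$ and $B=\eta(\eta+\kappa_0)$. By (12), $R^2\le K\bar V$. Summing (11) gives, for $m\le i\le l\le N$,
$$V_l+\beta\sum_{n=i}^{l-1}D_n\le V_i+S,\qquad S:=K\big(\eta\sqrt D+\eta\sqrt{\bar V}+B\big).\tag{16}$$
Taking $i=m$ shows that $\bar V+\beta D\le2V_m+2S$. Absorbing the square roots and using $\eta^2\le B$, we obtain
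$$\bar V+D\le K(V_m+B),\qquad S\le K\big(\eta\sqrt{V_m}+B\big).\tag{17}$$

Taking $l=N$ in (16) shows that $V_{n+1}\ge V_N-S$ for $m\le n<N$. Hence, by (12),
$$KD\ge\sum_{n=m}^{N-1}\lambda_nV_{n+1}\ge\tfrac12V_N-S.$$
Insert this in $V_N+\beta D\le V_m+S$. For a constant $c>0$, we get
$$(1+c)V_N\le V_m+KS\le(1+c/2)V_m+KB.$$
Thus $V_N\le qV_m+KB$ with $q=(1+c/2)/(1+c)$. Iterating over the windows and using (12) and (17) proves (15). The last assertion follows from (15). □

The second case covers $e_n\to0$. For $e_n\equiv0$ it extends [23, Theorem 3.2] to all $\vartheta<1$. It also gives $\Delta_n=O(q^{t_n})$ for exact data, because $j\ge t_n-t_{n_0}-1$ for $n\in J_j$.

For the converse we need a large curve that a weak oscillating force can drive along the boundary of a convex set. We use a screw line in the sense of von Neumann and Schoenberg [26]. Let $\mathcal L$ be the complex space $L^2([1,\infty))$, regarded as a real Hilbert space with $\langle v,w\rangle=\operatorname{Re}\int v\bar w$. Define unitary operators by $(U_tv)(s)=\exp(\mathrm ist)\,v(s)$.

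**Lemma 3.7.** *Let $\omega$ be a modulus for which* (D) *fails, and let $\tau>0$. For every integer $l\ge1$ there are compactly supported $u,\nu,\phi\in\mathcal L$ such that*

(i) $\phi(s)=\nu(s)+(1+\mathrm is/\tau)u(s)$;

(ii) *$\langle\nu,u\rangle\ge0$, and $\langle\nu,u-U_hu\rangle\ge0$ for all $h\in\mathbb R$;*

(iii) *$\|u\|\ge l$, and $\big\|\int_0^hU_t\phi\,dt\big\|\le\omega(h)/l$ for $0<h\le1$.*

*Proof.* In this proof, constants depend only on $\tau$.

*Step 1: choice of scales.* Put $\omega_k=2^{k/2}\omega(2^{-k})$ for $k\ge0$. Then $\sum\omega_k=\infty$, and $\omega_k\le2^{|k-j|/2}\omega_j$ for all $j,k$. We thin out this sequence, as is customary when discretizing quasi-concave functions. Fix $N$ and let
$$\Gamma=\{k\le N:\ \omega_i\le2^{|i-k|/4}\omega_k\text{ for all }i\le N\}.$$
Put $a_k=\omega_k$ for $k\in\Gamma$, and $a_k=0$ otherwise. We claim that
$$\sum_{j\le N}\omega_j\le K\sum_ka_k,\qquad\sum_k2^{-|k-j|}a_k^2\le K\omega_j^2\quad(j\ge0).\tag{18}$$

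Given $j\le N$, let $k\le N$ maximize $2^{-|k-j|/4}\omega_k$. The triangle inequality shows that $k\in\Gamma$, and $\omega_j\le2^{-|k-j|/4}a_k$. Summing over $j$ proves the first estimate.

For the second, fix $j\ge0$ and let $k'$ be the least element of $\Gamma$ with $k'\ge j$, if there is one. For $k\ge k'$,
$$2^{-|k-j|}a_k^2\le2^{-|k-k'|/2}\,2^{-|k'-j|}\omega_{k'}^2\le2^{-|k-k'|/2}\omega_j^2.$$
The indices below $j$ are treated in the same way. Summing the geometric series proves (18).

*Step 2: the functions.* Put
$$T_k=\sum_{j\ge k}a_j,\qquad m_k=T_k^2-T_{k+1}^2,\qquad B_k=[2^k,2^{k+1}).$$
Note that $0\le m_k\le2a_kT_k$. With $\Lambda\ge1$ to be chosen, define on $B_k$
$$u(s)=\frac{T_k}s,\qquad\phi(s)=\frac{m_k}{T_k}\Big(\Lambda2^{-k}s+\mathrm i\,\frac{2-2^{-k}}\tau\Big),$$
where $\phi=0$ on $B_k$ if $T_k=0$. Define $\nu$ by (i).

Let $\chi_k=(2-2^{-k})\mathbf 1_{B_k}-\mathbf 1_{[1,2^{k+1})}$. Then $|\chi_k|\le1$ and $\int\chi_k=0$. Since $u(s)^2=s^{-2}\sum_km_k\mathbf 1_{[1,2^{k+1})}(s)$,
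$$\langle\nu,u-U_hu\rangle=\sum_km_k\Big[\Lambda2^{-k}\!\int_{B_k}\!(1-\cos sh)\,ds-\int_1^{2^{k+1}}\frac{1-\cos sh}{s^2}\,ds-\frac1\tau\int\chi_k(s)\frac{\sin sh}s\,ds\Big].$$
Put $x=2^k|h|$. The three terms in the bracket are estimated as follows.

- The first equals $\Lambda\int_1^2(1-\cos sx)\,ds$. This integral is continuous and positive for $x>0$, is asymptotic to $7x^2/6$ at zero, and tends to $1$ at infinity. Hence the term is at least $c\Lambda\min\{x^2,1\}$ for an absolute constant $c>0$.
- The second integral is at most $2\min\{x^2,1\}$.
- The third integral is bounded by an absolute constant, since the sine integral is bounded. It also equals $\int\chi_k(s)(s^{-1}\sin sh-h)\,ds$, which has absolute value at most $x^3$.

Every bracket is therefore nonnegative once $\Lambda$ is large enough, depending only on $\tau$. Also
$$\langle\nu,u\rangle=\sum_km_k\Big(\Lambda-\int_1^{2^{k+1}}s^{-2}\,ds\Big)\ge0.$$
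This proves (ii).

*Step 3: sizes.* We have $|\phi|\le Ka_k$ on $B_k$. For $2^{-j-1}<h\le2^{-j}$, (18) gives
$$\Big\|\int_0^hU_t\phi\,dt\Big\|^2\le K\sum_ka_k^2\,2^k\min\{4^{-j},4^{-k}\}=K2^{-j}\sum_k2^{-|k-j|}a_k^2\le K\omega(h)^2.$$
The constant does not depend on $N$. On the other hand, $\|u\|^2\ge T_0^2/2$, and $T_0\to\infty$ as $N\to\infty$ by (18). Multiplying $u,\nu,\phi$ by a small positive number and taking $N$ large gives (iii). □

We can now prove the main result.

**Theorem 3.8.** *Fix a modulus $\omega$ and any parameter sequences allowed in Algorithm 1.*

(a) *Suppose that* (D) *holds. For every problem satisfying* (C1)–(C4)*, all starting points, and all errors satisfying* (KC) *and* (M)*, the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge strongly to $p^*$.*

(b) *Suppose that* (D) *fails. There is a closed convex set $C\ni0$ in a separable infinite-dimensional Hilbert space with the following property. For $f(x,y)=\langle x,y-x\rangle$, which satisfies* (C1)–(C4) *with $p^*=0$, and for any starting points, there are errors satisfying* (KC) *and* (M) *for which $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ are all unbounded.*

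*Proof.* Part (a) follows from Lemma 2.2(iii) and Theorem 3.6.

For (b), let $\tau=\lim\tau_n$, and let $\mathbb H$ be the orthogonal sum of countably many copies of $\mathcal L$. In the $l$th copy, take the functions given by Lemma 3.7 for that $l$, and put
$$u^l(t)=U_tu,\qquad\nu^l(t)=U_t\nu,\qquad e^l(t)=-U_t\phi.$$
For fixed $l$, these curves are bounded and have bounded derivatives of every order. By Lemma 3.7(i),
$$\dot u^l=-\tau\,(u^l+\nu^l+e^l).\tag{19}$$
Define
$$C=\{y\in\mathbb H:\ \langle\nu^l(t),y-u^l(t)\rangle\le0\text{ for all }l\ge1\text{ and }t\in\mathbb R\}.$$
By Lemma 3.7(ii) and orthogonality, $C$ contains $0$ and every $u^l(t)$. The bifunction satisfies (C1)–(C4) with $p^*=0$, $\gamma=1$, $c_1=c_2=1/2$ and $\kappa=\kappa_0=0$.

*Claim.* Fix $l$. If
$$e_n=\frac1{\lambda_n}\int_{t_n}^{t_{n+1}}e^l(t)\,dt\tag{20}$$
for all sufficiently large $n$, then $\|y_n\|>l/2$ for infinitely many $n$.

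Suppose not. Then $\{y_n\}$ and $\{e_n\}$ are bounded, and (5) gives
$$Q_n\le\rho Q_{n-1}+O(\lambda_n)\sqrt{Q_n}+O(\lambda_n^2).$$
Hence $Q_n\le\rho'Q_{n-1}+O(\lambda_n^2)$ for some $\rho'<1$. Since $\lambda_n\to0$ and $t_N\to\infty$, it follows that $\sum_{n_0\le n<N}Q_n=o(t_N)$.

Put $u_n=u^l(t_n)$. By (6) and Taylor's formula,
$$\|\xi_{n+1}-u_{n+1}\|^2=\|\xi_{n+1}-u_n\|^2+2\lambda_n\langle\dot u^l(t_n),u_n-y_n\rangle+O(Q_n+\lambda_n^2).$$
Apply (7) with $u=u_n$, noting that $f_n(u_n)=\langle y_n+e_n,u_n-y_n\rangle$. Since $\tau_n\to\tau$ and $e_n-e^l(t_n)\to0$, equation (19) gives
$$\|\xi_{n+1}-u_{n+1}\|^2\le\|\xi_n-u_n\|^2-2\tau\lambda_n\|y_n-u_n\|^2+2\tau\lambda_n\langle\nu^l(t_n),y_n-u_n\rangle+o(\lambda_n)+O(Q_n+Q_{n-1}).$$
The inner product is nonpositive because $y_n\in C$. Also $\|y_n-u_n\|\ge l/2$ eventually. Summation yields $0\le-\frac12\tau l^2t_N+o(t_N)$, which is impossible. The claim is proved.

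We now choose the errors in stages $l=1,2,\dots$. During stage $l$, use (20). End the stage at the first index $n$ such that the stage has lasted at least one unit of time and $\|y_n\|>l/2$. Such an index exists by the claim. Since $y_n$ does not depend on $e_n$, stage $l+1$ can start at this index. The resulting sequence $\{y_n\}$ is unbounded.

A block of steps of total length $h\le1$ that starts in stage $l$ lies within stages $l$ and $l+1$. By Lemma 3.7(iii), the sum $\sum\lambda_ke_k$ over this block has norm at most $2\omega(h)/l$. Thus (KC) and (M) hold.

Finally, $y_n=P_C(w_n-\lambda_n(y_{n-1}+e_{n-1}))$ and $0\in C$, so
$$\|y_n\|\le\|w_n\|+\lambda_n\|y_{n-1}\|+\varepsilon_{n-1}.$$
Here $\varepsilon_n\to0$ by (KC). A bounded $\{w_n\}$ would therefore make $\{y_n\}$ bounded. Hence $\{w_n\}$ is unbounded, and so is $\{x_n\}$. □

For bounded errors the theorem gives a criterion for each individual error sequence.

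**Corollary 3.9.** *Let $\{e_n\}\subset\mathbb H$ be bounded. The sequences $\{x_n\}$, $\{y_n\}$, $\{w_n\}$ converge strongly to the solution for every problem in $\mathbb H$ satisfying* (C1)–(C4) *if and only if* (KC) *holds.*

*Proof.* Sufficiency is Theorem 3.8(a) with $\omega(h)=h$. For necessity, take $C=\mathbb H$ and $f(x,y)=\langle x,y-x\rangle$. Then $H_n=\mathbb H$ and $r_n=\lambda_n(y_n+e_n)$, so (2) becomes
$$\tau_n\lambda_ne_n=\xi_n-\xi_{n+1}-\tau_n\lambda_ny_n.\tag{21}$$
If $x_n\to0$ and $y_n\to0$, then $\xi_n\to0$, and $\{\tau_ne_n\}$ satisfies (KC). Since $(\tau_n-\tau)e_n\to0$, so does $\{e_n\}$. □

## 4. Application to Variational Inequality Problems

Let $F:\mathbb H\to\mathbb H$ be $L$-Lipschitz, and suppose that $f(x,y)=\langle F(x),y-x\rangle$ is strongly pseudomonotone on $C$ with constant $\gamma$. Assume that some $p^*\in C$ satisfies
$$\langle F(p^*),y-p^*\rangle\ge0,\qquad\forall\,y\in C.$$
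Then (C1)–(C4) hold with $c_1=c_2=L/2$, $\kappa=1+L/\gamma$ and $\kappa_0=0$. In terms of the observation $g_n=F(y_n)+e_n$, the two subproblems become
$$y_n=P_C(w_n-\lambda_ng_{n-1}),\qquad z_n=P_{H_n}(w_n-\lambda_ng_n),$$
with $v_{n-1}=g_{n-1}$. Both parts of Theorem 3.8 apply to this class, since the example in part (b) has $F(x)=x$. Theorem 3.6 can also be applied along each sample path of a random error sequence.

**Corollary 4.1.** *In this setting, let $\mathbb H$ be separable, let the starting points and parameters be deterministic, and let $\lambda_n=(n+1)^{-\alpha}$ with $0<\alpha\le1$. Then $x_n,y_n,w_n\to p^*$ strongly, almost surely, in each of the following cases.*

(i) *The errors are martingale differences for a filtration $\{\mathcal F_n\}$, and $\|e_n\|\le\zeta_n(1+\|y_n\|)$. Here the $\zeta_n\ge0$ are identically distributed, $\zeta_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$, and $\mathbb E\,\zeta_0^{1/\alpha}<\infty$.*

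(ii) *$\alpha=1$, and $\{e_n\}$ is stationary and ergodic with $\mathbb E\|e_0\|<\infty$ and $\mathbb Ee_0=0$.*

*Proof.* In case (i), put $\rho_n=1+\max_{k\le n}\|y_k\|$, which is $\mathcal F_{n-1}$-measurable. In case (ii), put $\rho_n=1$ and $\zeta_n=\|e_n\|$, and read the conditional expectation below as an ordinary expectation. For an integer $M\ge1$, define
$$\hat e_n=e_n/\rho_n,\qquad a_n=\hat e_n\mathbf 1_{\{\zeta_n\le M\}}-\mathbb E\big[\hat e_n\mathbf 1_{\{\zeta_n\le M\}}\mid\mathcal F_{n-1}\big],\qquad\zeta_n'=\zeta_n\mathbf 1_{\{\zeta_n>M\}}.$$
With $\mu_M=\mathbb E\zeta_0'$, we have $\|a_n\|\le2M$ and $\|\hat e_n-a_n\|\le\zeta_n'+\mu_M$.

First, $\{a_n\}$ satisfies (KC) almost surely. In case (i) we use Pinelis' inequality [20, Theorem 3.5]: a Hilbert space martingale starting at zero, with increments bounded in norm by constants $b_k$, reaches norm $\epsilon$ with probability at most $2\exp(-\epsilon^2/(2\sum b_k^2))$. The $m$th supremum in (KC) therefore exceeds $\epsilon$ with probability at most $2\exp(-\epsilon^2/(8M^2\lambda_m))$, which is summable in $m$. In case (ii), the vector-valued ergodic theorem gives $n^{-1}\sum_{k<n}a_k\to0$, and summation by parts gives (KC).

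Second, almost surely,
$$\limsup_{j\to\infty}\sum_{n\in J_j}\lambda_n\zeta_n'\le\mu_M.\tag{22}$$
For $\alpha=1$, this again follows from the ergodic theorem and summation by parts. For $\alpha<1$, it is a version of the strong law for delayed sums (see [15]), and we include a proof.

Fix $\epsilon>0$ and put $Y_n=\lambda_n\zeta_n'\mathbf 1_{\{\lambda_n\zeta_n\le\epsilon\}}$. By the moment assumption and the Borel–Cantelli lemma, $Y_n=\lambda_n\zeta_n'$ eventually. With $r=\min\{2,1/\alpha\}$ and $c=\alpha(r-1)>0$,
$$\Sigma_j:=\sum_{n\in J_j}\mathbb EY_n^2\le\epsilon^{2-r}\,\mathbb E\zeta_0^r\sum_{n\in J_j}\lambda_n^r=O(j^{-c}).$$
The $Y_n$ are independent and take values in $[0,\epsilon]$. Bennett's inequality [4] therefore gives, for $k>0$,
$$\mathbb P\Big(\sum_{n\in J_j}(Y_n-\mathbb EY_n)\ge k\epsilon\Big)\le\Big(\frac{3\Sigma_j}{k\epsilon^2}\Big)^k.$$
This is summable in $j$ for $k=2/c$. Since $\sum_{n\in J_j}\mathbb EY_n\le\mu_M$ and $\epsilon$ is arbitrary, (22) follows.

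Lemma 2.2(iii) and (22) give $\limsup_j\|\hat e\|_{J_j}\le2\mu_M$. Letting $M\to\infty$, we find that $\hat\eta_j:=\|\hat e\|_{J_j}\to0$ almost surely.

Fix such a sample path and put $R_j=\max_{n\in J_j}\rho_n$. By Lemma 2.2(ii), $\|e\|_{J_j}\le R_j\hat\eta_j$. Estimate (15) then gives
$$R_j^2\le K'\Big(1+\max_{i\le j}R_i^2\hat\eta_i^2\Big),$$
with $K'$ independent of $j$. The sequence $\{R_j\}$ is non-decreasing and $K'\hat\eta_i^2\le1/2$ eventually, so $\{R_j\}$ is bounded. Hence $\|e\|_{J_j}\to0$, and Theorem 3.6 applies. □

The moment condition in (i) cannot be weakened. Take $C=\mathbb H=\mathbb R$, $F(x)=x$, and independent identically distributed errors. By (21), convergence forces $\lambda_ne_n\to0$. By the Borel–Cantelli lemma, this holds almost surely only if $\mathbb E|e_0|^{1/\alpha}<\infty$. For comparison, the condition $\sum\lambda_n^r<\infty$ of [19] requires a moment of order $r>1/\alpha$ for these step sizes.

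## 5. Illustration: The Nash–Cournot Model

The oligopoly test problem of [23] has a box $C\subset\mathbb R^d$ as its feasible set, and
$$f(x,y)=\langle Ax+By+b,y-x\rangle,$$
where $B$ is symmetric positive semidefinite and $A-B$ is symmetric positive definite. Here
$$f(x,y)+f(y,x)=-\langle(A-B)(x-y),x-y\rangle.$$
Conditions (C1)–(C4) hold with $c_1=c_2=\|A-B\|/2$, $\kappa=1$ and $\kappa_0=0$. An error $e_n$ means that the vector $b$ is read as $b+e_n$ at iteration $n$.

Take $e_n=(-1)^n\lambda_n^{-s}v$ with $v\ne0$ and $0<s<1/2$. The bound for alternating sums gives
$$\Big\|\sum_{k=m}^n\lambda_ke_k\Big\|\le\lambda_m^{1-s}\|v\|\le\Big(\sum_{k=m}^n\lambda_k\Big)^{1-s}\|v\|.$$
Thus (KC), (M) and (D) hold with $\omega(h)=h^{1-s}$. By Theorem 3.8(a), the method converges to the equilibrium for every admissible choice of parameters, although $\|e_n\|\to\infty$. For $\lambda_n=(n+1)^{-1/2}$, both $\sum\lambda_n\|e_n\|$ and $\sum\lambda_n^2\|e_n\|^2$ diverge.

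## 6. Conclusion

The convergence theorem of [23] remains true for every inertial bound below one and for all vanishing linear errors. Under the growth condition (C4), the Dini condition (D) identifies exactly the moduli for which all errors satisfying (KC) and (M) can be tolerated. The necessity of (D) is a worst-case statement, proved with an infinite-dimensional set, so a particular problem may tolerate rougher errors. We do not know whether (C4) can be removed from Theorem 3.8(a).
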